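\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\begin{document}
\title{A short proof of exactness for the $l_{1,\infty}$ model of
non-negative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the exact relaxation result of
Esser, M\"oller, Osher, Sapiro and Xin: if a non-negative matrix $X$ has
distinct columns of unit length, then the number of non-zero rows and the
$l_{1,\infty}$ norm have the same minimizers among the non-negative solutions
of $XT=X$. We consider a solution whose sum of entries is as large as
possible. One identity shows that the minimizers of both problems are the
solutions with the same non-zero rows as this one. No endmembers need to be
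given in advance, and no facts about extreme rays are used. We also include
the stability of the model under vanishing noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{S}{electing} a dictionary from among the data points is a
common way to obtain a non-negative matrix factorization whose factors can be
interpreted. Esser, M\"oller, Osher, Sapiro and Xin \cite{EMOSX} formulated
this selection as a convex problem. Their main theoretical result says that
for distinct, normalized, noise-free data, the convex problem has exactly the
solutions of the combinatorial one. In this note we derive that result from a
single identity.

The rest of the introduction states the problem, describes the idea and
compares it with earlier arguments. Section \ref{sec:exact} contains the
complete proof of exactness, and Section \ref{sec:noise} treats noisy data.
Section \ref{sec:future} mentions a question left open.

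\subsection{The problem and its geometry}
Let $X\in\R^{m\times d}$ be non-negative, with distinct columns
$X_1,\dots,X_d$ of Euclidean norm $\|X_j\|=1$. The ways in which the data can
represent itself form the set
\[
\F=\{T\in\R^{d\times d} : T\geq 0,\ XT=X\}.
\]
The point $X_i$ is used by $T$ when row $i$ of $T$ is non-zero. One would
like to minimize over $\F$ the number $\|T\|_{\text{row-}0}$ of non-zero rows.
The convex model minimizes $\|T\|_{1,\infty}=\sum_i\max_j|T_{i,j}|$ instead,
and \cite[Lemma III.1]{EMOSX} asserts that the minimizers agree.

The geometric reason is that there is an index set $I$, whose columns are
called {\it endmembers}, with two properties:
\begin{itemize}
\item[(a)] every column is a non-negative combination of the endmembers;
\item[(b)] an endmember is a non-negative combination of the columns only in
the trivial way.
\end{itemize}
The endmembers lie on the edges of the cone spanned by the data. Given (a)
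and (b), exactness is a matter of counting rows, so the work lies in
obtaining both properties for the same set.

\subsection{The approach taken here}
Call the sum of the coefficients of a representation its {\it weight}.
Representing a unit vector by itself has weight one. Any non-trivial
representation by distinct unit vectors is heavier, by the strict triangle
inequality. For example, the bisector of two orthogonal unit vectors is
represented by them with weight $\sqrt2$.

Now represent the data as heavily as possible. The columns that are used
satisfy (a) by construction. They also satisfy (b), since substituting a
non-trivial representation for one of them would add weight. Thus the
solutions with the fewest non-zero rows can be located by {\it maximizing}
the entrywise $l_1$ norm.

\subsection{Related work}
The argument in \cite{EMOSX} takes $I$ and (a) from the mixing model, states
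(b) without proof, and then counts rows using the bound $T_{i,j}\leq1$. We
keep this bound and this count.

Property (b) is a standard fact about extreme rays. To verify it directly,
one first passes to an irredundant generating set, for instance by deleting
columns one at a time as in \cite{Miz}. In a representation of a generator
$X_j$, one then expands every column in the generators and distinguishes two
cases. If the resulting coefficient of $X_j$ is below one, solving for $X_j$
contradicts irredundancy. Otherwise non-negativity forces the other
generators to drop out, and distinctness shows that the representation was
trivial. Identity (\ref{eq:key}) below replaces both the reduction and the
case analysis. The only general theorem we need is that a continuous function
on a non-empty compact set has a maximum.

Later analyses also begin with the endmembers. Elhamifar, Sapiro and Vidal
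\cite{ESV} relate the selected points to the vertices of the convex hull of
the data. Bittorf, Recht, R\'e and Tropp \cite[Lemmas A.1 and A.2]{BRRT}
prove a quantitative form of (b) for a given separable factorization. Their
argument is the closest to ours that we know in this literature, since it
also substitutes one representation into an extremal one. There, however, the
weight near a known vertex is minimized, whereas here the extremal problem
produces the endmembers. Guarantees at a fixed noise level for the
$l_{1,\infty}$ model and its relatives are given in
\cite{BRRT,GL14,FM,GL18,NFW}. These require longer proofs, but they go beyond
\cite{EMOSX}, and we do not reprove them.

The extremal principle we use is classical. In Choquet theory, representing
measures that maximize integrals of suitable convex functions are carried by
the extreme points. This idea goes back to Bishop and de Leeuw \cite{BdL} and
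Choquet \cite{Cho}, and the use of one strictly convex function to Herv\'e
\cite{Her}; see \cite{Phe}. Our weight is a finite, conic instance, with the
Euclidean norm as the convex function. What we add is the observation that,
under the normalization of \cite{EMOSX}, this principle reduces to one
identity which gives (a) and (b) together.

\section{Equivalence of row-$0$ and $l_{1,\infty}$ minimization}

\subsection{Data without noise}
\label{sec:exact}
Let $T\in\F$, so that $X_j=\sum_i T_{i,j}X_i$ for every $j$. Entrywise we
have $0\leq T_{i,j}X_i\leq X_j$, and taking norms gives $T_{i,j}\leq1$. Hence
the closed set $\F$, which contains the identity, is compact. Choose $M\in\F$
maximizing the weight $w(M)=\sum_{j,k}M_{j,k}$, and let $I$ index the
non-zero rows of $M$.

Since the columns are unit vectors, every $T\in\F$ satisfies
\begin{align*}
\frac12\sum_i T_{i,j}\|X_i-X_j\|^2
&=\sum_i T_{i,j}\bigl(1-\langle X_i,X_j\rangle\bigr)\\
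&=\Bigl(\sum_i T_{i,j}\Bigr)-1 .
\end{align*}
Multiplying by $M_{j,k}$ and summing over $j$ and $k$ gives
\begin{equation}
\label{eq:key}
\frac12\sum_{i,j,k}T_{i,j}M_{j,k}\|X_i-X_j\|^2=w(TM)-w(M).
\end{equation}
Now $TM\geq0$ and $XTM=XM=X$, so $TM\in\F$ and the right side is at most
zero. The terms on the left are non-negative, so they all vanish. If $j\in I$,
then some $M_{j,k}$ is positive, and as the columns are distinct, $T_{i,j}=0$
for all $i\neq j$. This leaves $X_j=T_{j,j}X_j$, that is,
\begin{equation}
\label{eq:diag}
T_{j,j}=1\qquad\text{for all } j\in I \text{ and all } T\in\F .
\end{equation}

Each row of $T$ indexed by $I$ therefore contributes exactly one to both
$\|T\|_{\text{row-}0}$ and $\|T\|_{1,\infty}$. So both are at least $|I|$ on
$\F$, and each equals $|I|$ precisely when the rows of $T$ outside $I$ vanish,
as they do for $T=M$. This proves the following statement, which contains
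\cite[Lemma III.1]{EMOSX}.

\begin{thm}
\label{thm:exact}
Let $X\geq0$ have distinct columns of unit Euclidean norm. Then the problems
\[
\min_{T\in\F}\|T\|_{\text{row-}0}
\qquad\text{and}\qquad
\min_{T\in\F}\|T\|_{1,\infty}
\]
have the same minimizers, namely the $T\in\F$ whose rows outside $I$ are
zero. Both minima equal $|I|$.
\end{thm}

Note that $I$ is the intended set of endmembers. The columns indexed by $I$
generate the data because $XM=X$. If those indexed by $K$ also do, then some
$T\in\F$ has zero rows outside $K$, and (\ref{eq:diag}) gives $I\subseteq K$.
Thus $I$ is the unique minimal generating set, and it does not depend on the
choice of $M$. No assumption on rank or coherence was made, and $|I|$ may
exceed $m$.

\subsection{Data with noise}
\label{sec:noise}
Suppose now that we observe $X^{(n)}=X+N_n$ with $\|N_n\|_F\leq\delta_n$. For
$\alpha_n>0$, let $T^{(n)}$ minimize
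\[
J_n(T)=\|X^{(n)}T-X^{(n)}\|_F^2+\alpha_n\|T\|_{1,\infty}
\]
over $T\geq0$. A minimizer exists because $J_n$ is continuous and coercive.
The stability result \cite[Lemma III.2]{EMOSX}, written for sequences, is as
follows.

\begin{lemma}
\label{lem:noise}
If $\alpha_n\to0$ and $\delta_n^2/\alpha_n\to0$, then $T^{(n)}$ has a
convergent subsequence, and every subsequential limit minimizes
$\|\cdot\|_{1,\infty}$ over $\F$.
\end{lemma}

The appendix gives the proof. It is the usual argument for Tikhonov
regularization \cite{EHN}, also followed in \cite{EMOSX}, condensed to one
inequality; we claim no new idea there. By Theorem \ref{thm:exact}, all the
subsequential limits have the same row maxima. Since the sequence is bounded,
$\max_j T^{(n)}_{i,j}$ tends to one for $i\in I$ and to zero otherwise. For
large $n$, the rows with an entry above $1/2$ are therefore exactly those of
the endmembers.

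\section{Future directions}
\label{sec:future}
We have obtained the exactness of the $l_{1,\infty}$ model by comparing a
heaviest solution $M$ of $XT=X$ with the products $TM$. The comparison uses
that $\F$ is closed under multiplication, which in general fails for the
solutions within a fixed error tolerance. We do not know whether an
approximate form of (\ref{eq:key}) can also shorten the proofs of the
fixed-noise guarantees in \cite{BRRT,GL14,FM}.

\appendix[Proof of Lemma \ref{lem:noise}]
\begin{proof}
Let $\hat T$ minimize $\|\cdot\|_{1,\infty}$ over $\F$, with value $r$. Since
$X^{(n)}\hat T-X^{(n)}=N_n(\hat T-\Id)$, dividing
$J_n(T^{(n)})\leq J_n(\hat T)$ by $\alpha_n$ gives
\begin{multline*}
\frac{1}{\alpha_n}\|X^{(n)}T^{(n)}-X^{(n)}\|_F^2+\|T^{(n)}\|_{1,\infty}\\
\leq r+\frac{\delta_n^2}{\alpha_n}\|\hat T-\Id\|_F^2 .
\end{multline*}
The right side tends to $r$. Hence $T^{(n)}$ is bounded and has a convergent
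subsequence, and every subsequential limit $\bar T\geq0$ satisfies
$\|\bar T\|_{1,\infty}\leq r$. The squared residual is $O(\alpha_n)$ and
$X^{(n)}\to X$, so $X\bar T=X$. Thus $\bar T$ lies in $\F$ and is a minimizer.
\end{proof}

\begin{thebibliography}{99}

\bibitem{EMOSX}
E.~Esser, M.~M\"oller, S.~Osher, G.~Sapiro, and J.~Xin, ``A convex model for
non-negative matrix factorization and dimensionality reduction on physical
space,'' \emph{IEEE Trans. Image Process.}, vol.~21, 2012. Lemma numbers refer
to arXiv:1102.0844.

\bibitem{Miz}
T.~Mizutani, ``Hyperspectral image data reduction for endmember extraction,''
arXiv:2512.10506.

\bibitem{ESV}
E.~Elhamifar, G.~Sapiro, and R.~Vidal, ``See all by looking at a few: Sparse
modeling for finding representative objects,'' in \emph{Proc. IEEE CVPR}, 2012.

\bibitem{BRRT}
V.~Bittorf, B.~Recht, C.~R\'e, and J.~A. Tropp, ``Factoring nonnegative
matrices with linear programs,'' in \emph{Advances in Neural Information
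Processing Systems 25}, 2012. Lemma numbers refer to arXiv:1206.1270.

\bibitem{GL14}
N.~Gillis and R.~Luce, ``Robust near-separable nonnegative matrix
factorization using linear optimization,'' \emph{J. Mach. Learn. Res.},
vol.~15, 2014. arXiv:1302.4385.

\bibitem{FM}
X.~Fu and W.-K. Ma, ``Robustness analysis of structured matrix factorization
via self-dictionary mixed-norm optimization,'' \emph{IEEE Signal Process.
Lett.}, vol.~23, no.~1, 2016.

\bibitem{GL18}
N.~Gillis and R.~Luce, ``A fast gradient method for nonnegative sparse
regression with self dictionary,'' \emph{IEEE Trans. Image Process.}, vol.~27,
2018. arXiv:1610.01349.

\bibitem{NFW}
T.~Nguyen, X.~Fu, and R.~Wu, ``Memory-efficient convex optimization for
self-dictionary separable nonnegative matrix factorization: A Frank-Wolfe
approach,'' arXiv:2109.11135.

\bibitem{BdL}
E.~Bishop and K.~de Leeuw, ``The representations of linear functionals by
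measures on sets of extreme points,'' \emph{Ann. Inst. Fourier}, vol.~9,
pp.~305--331, 1959.

\bibitem{Cho}
G.~Choquet, ``Le th\'eor\`eme de repr\'esentation int\'egrale dans les
ensembles convexes compacts,'' \emph{Ann. Inst. Fourier}, vol.~10,
pp.~333--344, 1960.

\bibitem{Her}
M.~Herv\'e, ``Sur les repr\'esentations int\'egrales \`a l'aide des points
extr\'emaux dans un ensemble compact convexe m\'etrisable,'' \emph{C. R. Acad.
Sci. Paris}, vol.~253, pp.~366--368, 1961.

\bibitem{Phe}
R.~R. Phelps, \emph{Lectures on Choquet's Theorem}, 2nd~ed. Springer, 2001.

\bibitem{EHN}
H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse
Problems}. Kluwer, 1996.

\end{thebibliography}
\end{document}
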